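# The Limits of Width-Independent Compression: Exact Retained Width of Gaussian Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang and Ziyin showed that a fixed analytic network on $m$-dimensional inputs can be pruned to width $O(\log^m(1/\varepsilon))$, with teacher-specific constants. We determine how far this width independence extends to Gaussian-initialized tanh and sigmoid networks of width $n$ and any fixed depth. Each layer needs
$$\Theta\big(\log^m(1/\varepsilon)\,\min\{\log n,\log(1/\varepsilon)\}^{m/2}\big)$$
neurons. For inputs on a sphere we find the leading constant, and the dependence on $n$ stops exactly at $n=\varepsilon^{-2/3}$. The lower bound allows arbitrary replacement neurons, yet it is attained by keeping original ones. We also compute the description length of the network function. Finally, derivative matching converges on every bounded domain but is far from optimal: at accuracy $n^{-\alpha}$ it keeps $\exp(\Theta(\sqrt{\log n}))$ neurons where polylogarithmically many suffice.

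## 1 Introduction

Wide networks are highly redundant, and pruning methods exploit this routinely. Wang, Wang and Ziyin (2026), henceforth WWZ, gave a function-level explanation for analytic activations. They keep enough neurons of a layer to reproduce its input derivatives at the origin, and they recompute the outgoing weights. For inputs of dimension $m$, this gives uniform error $\varepsilon$ with $O(\log^m(1/\varepsilon))$ neurons.

The original width is absent from that formula. It can still enter through the constants, which are evaluated on one teacher, and through an assumption on the radius of holomorphy. WWZ ask whether a class of networks has a universal critical width with a matching information-theoretic lower bound. They also observe that their algorithm keeps working when the radius assumption fails.

The natural first class to test is the one produced by Gaussian initialization. How many neurons does such a teacher need as its width $n$ grows, and does derivative matching find them? Infinite-width kernels cannot settle this, because $\varepsilon$ may lie far below the finite-width fluctuations.

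We answer both questions for tanh and sigmoid. Put
$$
\kappa=\begin{cases}\dfrac2\pi\sqrt{2\log n}\;\log\dfrac1{\varepsilon\sqrt n},& n\le\varepsilon^{-2/3},\\[3mm] \dfrac1\pi\Big(\dfrac43\log\dfrac1\varepsilon\Big)^{3/2},& n\ge\varepsilon^{-2/3}.\end{cases}\tag{1}
$$
On the sphere $S^m$, the number of neurons that layer $\ell$ must retain is
$$
(1+o(1))\,\frac2{m!}\,(\gamma_\ell\,\kappa)^m,\tag{2}
$$
where $\gamma_\ell$ is an explicit function of the initialization variances. On a domain in $\mathbb R^m$ with nonempty interior, it is $\Theta(\kappa^m)$. The mechanism is simple to state:

> *The cost of compressing a random layer is set by its rare steep neurons, and a wider teacher has steeper ones.*

Our contributions are:

- The law (2) at every layer, for every $\varepsilon\to0$ with $\log\log(1/\varepsilon)=o(\log n)$ and $\log\log n=o(\log(1/\varepsilon))$ (Theorem 1).
- Upper and lower bounds on the order that derivative matching needs, with no radius assumption (Theorem 2).
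- A pruning of all layers at once that achieves (2), and the number of bits needed to describe the network function (Theorem 3).

Section 2 defines the model and Section 3 reviews earlier work. Section 4 explains the argument for one layer and states Theorems 1 and 2. Section 5 treats the whole network, and Section 6 discusses limitations. All proofs are in the appendices.

## 2 Problem setup

Fix a depth $L\ge2$ and positive numbers $s_\ell,\beta_\ell$. The teacher is
$$
u^{(1)}=s_1W^{(1)}x,\qquad h^{(\ell)}=\sigma\big(u^{(\ell)}+b^{(\ell)}\big),\qquad u^{(\ell+1)}=\frac{s_{\ell+1}}{\sqrt n}W^{(\ell+1)}h^{(\ell)}\qquad(1\le\ell<L).
$$
Every $u^{(\ell)}$ has $n$ coordinates. The scalar output is $F=u^{(L)}_1$.

**Assumption 1 (Gaussian teacher).** All parameters are independent, with $W^{(\ell)}_{ij}\sim N(0,1)$ and $b^{(\ell)}_i\sim N(0,\beta_\ell^2)$. The activation is $\sigma=\sigma_0+\tanh$ for a constant $\sigma_0$.

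The sigmoid $\frac12(1+\tanh(t/2))$ is covered by rescaling $s_\ell$ and $\beta_\ell$.

**Assumption 2 (Domain).** The input set $\Omega$ is either the unit sphere $S^m\subset\mathbb R^{m+1}$ (the *sphere case*) or a compact subset of $\mathbb R^m$ with nonempty interior (the *solid case*). Here $m\ge1$ is fixed.

**Assumption 3 (Regime).** We let $n\to\infty$ and $\varepsilon=\varepsilon_n\to0$. With $\Lambda=\log(1/\varepsilon)$, we require $\log\Lambda=o(\log n)$.

We write *whp* for "with probability tending to one."

**Retained width.** Let $N_\ell(\varepsilon)$ be the least size of a set $\mathcal K\subseteq[n]$ such that every coordinate of $u^{(\ell+1)}$ is within $\varepsilon$, uniformly on $\Omega$, of $\operatorname{span}\{h^{(\ell)}_j:j\in\mathcal K\}$. This is the single-layer problem of WWZ.

Let $N^\circ_\ell(\varepsilon)$ be the least dimension of any subspace of $C(\Omega)$ with the same property. Then $N_\ell^\circ\le N_\ell$. A lower bound on $N^\circ_\ell$ applies to any replacement of the first $\ell$ layers, whatever its depth, continuous activation or weights.

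**Slope constants.** In the sphere case, let $Z\sim N(0,1)$, $q_1=s_1^2+\beta_1^2$, $g_1=s_1$, and
$$
q_{\ell+1}=s_{\ell+1}^2\,\mathbb E\,\sigma(\sqrt{q_\ell}Z)^2+\beta_{\ell+1}^2,\qquad g_{\ell+1}^2=s_{\ell+1}^2\,g_\ell^2\,\mathbb E\,\sigma'(\sqrt{q_\ell}Z)^2,\qquad\gamma_\ell=\max_{j\le\ell}g_j.\tag{3}
$$
Thus $g_\ell$ is the limiting standard deviation of a unit tangential derivative of $u^{(\ell)}_i$.

## 3 Related works

**Compression bounds.** WWZ is the closest work. Their statements concern one fixed teacher and do not conflict with ours. The largest first-layer weight of a Gaussian teacher has order $\sqrt{\log n}$, so their condition $R<\rho$ fails whp on any fixed domain. Wang, Luo, Poggio, Chuang and Ziyin (2026) prove polylogarithmic upper and lower bounds for compressing a point cloud while preserving all symmetric functions in a class. Their lower bound chooses the function adversarially. Ours concerns the function that a typical teacher computes.

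**Spectra of random networks.** The recursion (3) is from Poole et al. (2016), and convergence of wide networks to Gaussian processes is treated by Hanin (2023). For the limiting kernels, Murray et al. (2023) bound the eigenvalue decay of the two-layer tanh tangent kernel. Holzmüller and Schölpple (2026) prove superpolynomial decay for smooth activations at every depth. Ming and Yu (2026) give upper bounds on the singular values of shallow random feature matrices, including tanh features.

The second branch of (1) reflects the limiting kernel, and its exponent can be anticipated from the $e^{-c\sqrt k}$ decay of the Hermite coefficients of tanh (Hille, 1940). Our subject is the finite network: the first branch, the transition point, and attainment by pruning. We know of no earlier result on these.

**Methods.** We use the weighted convolution algebras of Beurling (1938), with the splitting into a polynomial and a small remainder familiar from the Wiener–Lévy theorem. Our selection step is the maximum-volume step of WWZ (see also Goreinov and Tyrtyshnikov, 2001), applied to rescaled columns. The lower bound combines Gaussian wave packets, as in the FBI transform (Sjöstrand, 1982), with the small-ball method of Koltchinskii and Mendelson (2015). The exponential cost of analytic continuation along a strip is classical (Trefethen, 2020). The bit count follows the reverse water-filling of Kolmogorov (1956).

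## 4 Proof idea for compressing one layer

The explanations in this section are informal. Appendices B and C contain the proofs.

**Steep neurons.** Suppose a pre-activation crosses zero with slope $g_\ell T$. The neuron then has a pole at distance about $\pi/(2g_\ell T)$ from the real domain, so its amplitude at frequency $g_\ell k$ is about $e^{-\pi k/(2T)}$. Such neurons form a fraction of about $e^{-T^2/2}$ of the layer. With random outgoing signs, their total weight is $e^{-T^2/4}$. They are present only up to $T_n=\sqrt{2\log n}$. This suggests the decay exponent
$$
\omega(k)=\inf_{0<T\le T_n}\Big(\frac{T^2}4+\frac{\pi k}{2T}\Big).\tag{4}
$$
The minimizer is $T=\min\{T_n,(\pi k)^{1/3}\}$. We write $\kappa(\cdot)$ for the inverse of $\omega$. The number in (1) is $\kappa=\kappa(\Lambda)$.

**Composition and reweighting.** A deep neuron can also create high frequencies by multiplying those of earlier layers. Since $\omega$ is subadditive, this gains nothing at leading order, and the whole layer lies close to the polynomials of degree $\gamma_\ell\kappa$. To pass from polynomials to neurons, we divide each neuron by its own approximation error before selecting a basis of maximum volume. The pruning error then depends on the average neuron rather than the worst one.

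**Detecting every test function.** For the lower bound, we show that every polynomial of degree slightly below $\gamma_\ell\kappa$ correlates with many neurons. Shifting the Gaussian weights produces a steep neuron at a chosen point, and integrating over its bias turns it into a wave packet. Varying the bias also recovers a bounded pre-activation from its tanh. Later layers therefore keep whatever an earlier layer detects, which explains the maximum in $\gamma_\ell$.

**Main theorem and width bound.**

**Theorem 1 (Critical retained width).** *Let Assumptions 1–3 hold, let $\log\log n=o(\Lambda)$, and fix $1\le\ell<L$.*

*(a) In the sphere case, the ratio of each of $N_\ell(\varepsilon)$ and $N^\circ_\ell(\varepsilon)$ to $\frac2{m!}(\gamma_\ell\kappa)^m$ tends to $1$ in probability.*

*(b) In the solid case, there are constants $c,C>0$ such that whp $c\kappa^m\le N^\circ_\ell(\varepsilon)\le N_\ell(\varepsilon)\le C\kappa^m$.*

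*The lower bounds do not need the condition $\log\log n=o(\Lambda)$.*

**Remark (Dependence on width and depth).** We have $\kappa\asymp\Lambda\sqrt{\min\{\log n,\Lambda\}}$. A bound with exponent $m$ must therefore carry the factor $(\log n)^{m/2}$, and a bound free of $n$ must have exponent at least $3m/2$. If $g_{\ell+1}^2=\chi g_\ell^2$ for all $\ell$, as at a fixed point of (3), then (2) is proportional to $\max\{1,\chi\}^{(\ell-1)m/2}$. It grows with depth in the chaotic phase, but it does not shrink in the ordered phase.

**Derivative matching.** Write $y=u^{(\ell+1)}$. A *jet rule of order $k$* produces an approximation $\tilde y$ as a measurable function of the parameters of layers $1,\dots,\ell$ and the derivatives $\partial^\alpha y(0)$, $|\alpha|\le k$. Its error is $\sup_\Omega\|y-\tilde y\|_\infty$. Algorithm 1 of WWZ is a jet rule.

**Theorem 2 (Cost of derivative matching).** *Let Assumptions 1–3 hold in the solid case with $0\in\Omega$, and fix $1\le\ell<L$. There are $c,C>0$ with the following properties.*

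*(a) If $k\le\exp\big(c\sqrt{\min\{\log n,\Lambda\}}\big)$, any jet rule of order $k$ has error greater than $\varepsilon$ whp. Algorithm 1 of WWZ fails at all these orders simultaneously whp.*

*(b) If $k\ge\Lambda\exp\big(C\sqrt{\log n}\big)$, that algorithm has error at most $\varepsilon$ whp.*

*(c) Whp, at every order $k$ it retains exactly $\min\{n,\binom{m+k}m\}$ neurons.*

Take $\varepsilon=n^{-\alpha}$ with $\alpha>0$ fixed. At its smallest successful order, derivative matching keeps $\exp(\Theta(\sqrt{\log n}))$ neurons. By Theorem 1, the optimum is $\Theta((\log n)^{3m/2})$.

## 5 Compressing all layers

Two questions remain for the scalar function $F$. Can all layers reach (2) at the same time? And could a different kind of student use much less information?

For the second question, define the *description length* $\mathcal H(\varepsilon)$ as the least value of $\log|\mathcal C|$ over finite sets $\mathcal C\subset C(\Omega)$ with $\mathbb P(\operatorname{dist}(F,\mathcal C)\le\varepsilon)\ge\frac12$. Distances are in the sup norm.

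**Theorem 3 (Deep compression and description length).** *Let Assumptions 1–3 hold.*

*(a) Fix $\eta>0$. Whp, deleting neurons and recomputing outgoing weights, from the first layer to the last, gives a network $\widetilde F$ with $\sup_\Omega|F-\widetilde F|\le\varepsilon$. Its $\ell$-th hidden layer has at most $(1+\eta)\frac2{m!}(\gamma_\ell\kappa)^m$ neurons in the sphere case, and at most $C\kappa^m$ in the solid case.*

*(b) In both cases $\mathcal H(\varepsilon)\asymp\Lambda\kappa^m$. In the sphere case,*
$$
\mathcal H(\varepsilon)=(1+o(1))\,\frac{2\gamma_{L-1}^m}{m!}\int_0^\Lambda\kappa(s)^m\,ds .
$$

Theorem 3 places no upper limit on $n$.

**Corollary (Parameter count).** Consider a student architecture of fixed depth with a fixed Lipschitz activation and $P$ parameters of size $\varepsilon^{-O(1)}$. If it can approximate $F$ within $\varepsilon/2$ with probability at least $\frac12$, then $P\ge c\kappa^m$. Indeed, we may assume $P\le1/\varepsilon$, and then rounding the parameters gives a set $\mathcal C$ with $\log|\mathcal C|=O(P\Lambda)$.

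The extra factor comes from the poles of tanh. For GELU, the exponent of WWZ holds uniformly in the width.

**Proposition 4 (GELU).** *If $\sigma$ is replaced by GELU, Theorem 3(a) holds with all widths at most $C\Lambda^m$, where $C$ does not depend on $n$.*

## 6 Discussion and outlook

Gaussian teachers have a critical retained width, and selecting original neurons attains it. On the sphere it does so even in the leading constant. The data dimension alone does not determine the exponent: on the same inputs, very wide tanh layers need exponent $3m/2$, while $m$ suffices for GELU.

The results are asymptotic, with depth and dimension fixed. They concern Gaussian weights and make no claim about trained networks or bounded initializations. For a deep scalar-output student that need not reproduce any hidden pre-activation, we bound the parameter count rather than each width.

Two questions seem natural:

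1. *The constant on solid domains.* The layers induce different anisotropic metrics there, so the single number $\gamma_\ell$ should be replaced by a phase-space volume.
2. *Training.* Our argument ties compressibility to the tail of the distribution of neuron slopes. It would be useful to know how training changes that tail.

## Appendix A: Notations and standard tools

Constants $c,C>0$ may depend on the fixed data and on fixed auxiliary parameters, but not on $n$ or $\varepsilon$. We write $O_P(1)$ for a sequence that is bounded in probability.

**Conditioning.** Let $\mathcal F_\ell$ be generated by the parameters of layers $1,\dots,\ell$. Put $\Phi_1(x)=s_1x$ and $\Phi_\ell=s_\ell h^{(\ell-1)}/\sqrt n$ for $\ell\ge2$. Given $\mathcal F_{\ell-1}$, the neurons of layer $\ell$ are independent copies of
$$
h=\sigma(u+b),\qquad u=W\cdot\Phi_\ell,
$$
where $W$ is a standard Gaussian vector and $b\sim N(0,\beta_\ell^2)$ is independent of it.

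**The rate function.** The function $\omega$ is increasing and concave with $\omega(0)=0$, hence subadditive. For $n\ge2$ and $t\ge1$,
$$
\max\Big\{k^{2/3},\frac{\pi k}{2T_n}\Big\}\le\omega(k)\le\frac14+\frac{\pi k}2,\qquad t^{2/3}\omega(k)\le\omega(tk)\le t\,\omega(k).\tag{5}
$$
The lower bound on $\omega(tk)$ follows by substituting $T=t^{1/3}T'$ in (4). For $\kappa=\kappa(\Lambda)$, set
$$
T_*=\min\{T_n,\sqrt{4\Lambda/3}\},\qquad\xi=\kappa/T_*.
$$
By (4) and Assumption 3,
$$
\tfrac14T_*^2+\tfrac\pi2\xi=\Lambda,\qquad\xi\asymp\Lambda,\qquad T_*\to\infty,\qquad\kappa\le\Lambda^{3/2}=n^{o(1)},\qquad\log\kappa=o(T_*^2).\tag{6}
$$

**(T1) Remez and Markov inequalities** (Borwein and Erdélyi, 1995, §5.1). Let $P$ be a real polynomial of degree at most $k$, with $|P|\le1$ on a measurable subset $E$ of an interval $I$. Then $\sup_I|P|\le(4|I|/|E|)^k$. If $I=[-1,1]$ and $|E|\ge2-\rho$ with $\rho\le1$, then $\sup_I|P|\le\cosh(2k\sqrt\rho)$. Also $\sup_{[-1,1]}|P'|\le k^2\sup_{[-1,1]}|P|$.

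**(T2) Gaussian concentration** (Boucheron et al., 2013, Theorem 5.6). Let $A$ be a seminorm of a standard Gaussian vector, with Lipschitz constant $\lambda$. Then $\mathbb P(A>\mathbb EA+t)\le e^{-t^2/(2\lambda^2)}$. Since $A$ is a supremum of absolute values of linear forms, $\lambda^2\le\mathbb EA^2$. In particular, $\mathbb EA^2$ controls all moments.

**(T3) Small-ball sampling.** Let $Z_1,\dots,Z_n$ be i.i.d. in $\mathbb R^D$. With probability at least $1-4(2n+1)^{2D+2}e^{-np/16}$, every linear form $\nu$ with $\mathbb P(|\nu(Z_1)|\ge\delta)\ge p$ has $|\nu(Z_j)|\ge\delta$ for at least $np/2$ indices $j$.

This follows from Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993). For a class of sets $E$ with growth function $\mathsf S$ and empirical measure $\mathbb P_n$, it states that
$$
\mathbb P\Big(\exists E:\ \mathbb P(E)-\mathbb P_n(E)>t\sqrt{\mathbb P(E)}\Big)\le4\,\mathsf S(2n)\,e^{-nt^2/4}.
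$$
Apply it to unions of two half-spaces with $t=\sqrt p/2$. We always have $D=n^{o(1)}$ and $p\ge n^{-\theta}$ for some $\theta<1$, so the conclusion holds whp.

**Lemma 5 (Limiting geometry).** *On every closed ball of inputs, $K_\ell(x,y)=\Phi_\ell(x)\cdot\Phi_\ell(y)$ converges in probability, in every $C^r$ norm, to a deterministic kernel. Whp, $|\Phi_\ell(x)-\Phi_\ell(y)|\ge c|x-y|$ on that ball. In the sphere case, the tangential differential $J$ of $\Phi_\ell$ satisfies $J^\top J\to g_\ell^2I$ and $J^\top\Phi_\ell\to0$ in probability, uniformly on $S^m$.*

*Proof.* The case $\ell=1$ is immediate. Assume the claims for $\ell$.

Given $\mathcal F_{\ell-1}$, the kernel $K_{\ell+1}$ is an average of $n$ independent copies of $s_{\ell+1}^2h(x)h(y)$. By Sobolev embedding and (T2), whp each fixed conditional moment of each $\|u\|_{C^r}$ is bounded. All derivatives of $\sigma$ are bounded. Hence the average differs from its conditional mean by $O_P(n^{-1/2})$ in every $L^2$-Sobolev norm. The conditional mean is a continuous function of $K_\ell(x,x)$, $K_\ell(x,y)$ and $K_\ell(y,y)$, so it converges uniformly. It is bounded in every $C^r$, so it converges in every $C^r$.

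Let $\bar u$ be the centered Gaussian process with the limiting kernel of layer $\ell$, and put $Y=\bar u(x)-\bar u(y)$. Choose $M$ so that $\bar u(x)+b$ and $\bar u(y)+b$ both lie in $[-M,M]$ with probability at least $11/12$, for all $x,y$ in the ball. Since $\mathbb EY^4=3(\mathbb EY^2)^2$, Cauchy–Schwarz gives
$$
\mathbb E\big(\sigma(\bar u(x)+b)-\sigma(\bar u(y)+b)\big)^2\ge\tfrac12\sigma'(M)^2\,\mathbb EY^2\ge c|x-y|^2 .
$$
By $C^2$ convergence, $|\Phi_{\ell+1}(x)-\Phi_{\ell+1}(y)|^2$ differs from its limit by $o(1)|x-y|^2$. This proves the second claim.

On the sphere, the limiting kernel is rotation invariant. Its diagonal is therefore constant, and $\bar u(x)$ is independent of its tangential derivatives at $x$. The chain rule gives (3) and the last claim. ∎

## Appendix B: Formal theory on single-layer compression

### B.1 Spectral decay of a layer

All upper bounds are proved on $S^m$. In the solid case, choose $R$ with $\Omega\subset\{|x|\le R\}$ and pull functions back along $(z_1,\dots,z_{m+1})\mapsto R(z_1,\dots,z_m)$. In that case, let all $\gamma_\ell$ equal one large constant. By Lemma 5, in both cases the differential of $\Phi_\ell$ on $S^m$ has norm at most $\gamma_\ell+o(1)$ whp. Put $w_\ell(k)=\omega(k/\gamma_\ell)$, so that $w_\ell\le w_{\ell-1}$.

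We use standard facts about spherical harmonics (Dai and Xu, 2013). Let $f_k$ be the degree-$k$ component of $f$, and take $L^2$ norms for the uniform probability measure. Then
$$
\|f_k\|_\infty\le C(1+k)^{(m-1)/2}\|f_k\|_2,\qquad\|\nabla f_k\|_\infty\le k\|f_k\|_\infty .
$$
The space $\mathcal P_k$ of polynomials of degree at most $k$ on $S^m$ has dimension $(2/m!+o(1))k^m$. For a weight $w\ge0$, define
$$
\|f\|_w=\sum_{k\ge0}(1+k)^{m/2}e^{w(k)}\|f_k\|_2 .
$$

**Lemma 6 (Products and analytic functions).**

*(a) If $w$ is nondecreasing and subadditive, then $\|fg\|_w\le C\|f\|_w\|g\|_w$.*

*(b) Suppose that on every unit-speed great circle, $f$ extends holomorphically to $|\operatorname{Im}t|<y$ with bound $M$. Then $\|f_k\|_2\le C(1+k)^mMe^{-ky}$.*

*The constants depend only on $m$.*

*Proof.* (a) For $j\le k$, the product $f_jg_k$ has components only in degrees $k-j,\dots,k+j$. Their $L^2$ norms sum to at most
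$$
\sqrt{2j+1}\,\|f_j\|_\infty\|g_k\|_2\le C(1+j)^{m/2}\|f_j\|_2\|g_k\|_2 .
$$
Their weights in the norm are at most $(1+2k)^{m/2}e^{w(j)+w(k)}$. The case $j>k$ is symmetric. Sum over $j$ and $k$.

(b) Let $x(t)$ be a uniformly random great circle. By the Funk–Hecke formula,
$$
\mathbb E\,f(x(t))\overline{f(x(t'))}=\sum_j\|f_j\|_2^2\,P_j(\cos(t-t')),
$$
where $P_j$ is the Gegenbauer polynomial of index $\lambda=(m-1)/2$, normalized by $P_j(1)=1$. All Fourier coefficients of $P_j(\cos t)$ are nonnegative. The coefficient of $e^{ijt}$ is $(\lambda)_j/(2\lambda)_j\ge c(1+j)^{-\lambda}$, and is at least $\frac12$ if $m=1$. So $c(1+k)^{-\lambda}\|f_k\|_2^2$ is at most the mean square of the $k$-th Fourier coefficient of $f(x(t))$. That coefficient is bounded by $Me^{-ky}$. ∎

**Lemma 7 (One neuron).** *Fix $0<\theta<\theta'<1$ and $\delta>0$, and let $w=w_\ell$. There are constants $A_0,C$ with the following property. For a real function $u$ with $\|u\|_{\theta'w}<\infty$, put*
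$$
A=A_0+\|\nabla u\|_\infty+\delta\|u\|_{\theta'w},\qquad w_A(k)=\min\Big\{w(k),\frac{\pi k}{2A}\Big\}.
$$
*Then $\|\sigma(u+b)\|_{\theta w_A}\le CA^{2m+1}$ for all real $b$.*

*Proof.* Write $u=p+r$ with $p=\sum_{k\le\sqrt A}u_k$. By (5),
$$
\|r\|_{\theta w}+\|\nabla r\|_\infty\le C\delta^{-1}Ae^{-cA^{1/3}},\tag{7}
$$
where $c$ and $C$ do not depend on $A_0$. The right side is as small as we wish when $A_0$ is large. In particular, $\|\nabla p\|_\infty\le A$.

On a great circle, $p$ is a real trigonometric polynomial of degree at most $\sqrt A$, so $|p'(t)|\le Ae^{\sqrt A|\operatorname{Im}t|}$. For $|\operatorname{Im}t|\le\theta'\pi/(2A)$ and large $A_0$, this gives $|\operatorname{Im}p(t)|\le(1+\theta')\pi/4<\pi/2$. On the strip $|\operatorname{Im}z|\le(1+\theta')\pi/4$, Cauchy's inequality gives $|\sigma^{(j)}(z)|/j!\le C_1^{j+1}$, with $C_1$ independent of $A_0$. By Lemma 6(b),
$$
\Big\|\frac{\sigma^{(j)}(p+b)}{j!}\Big\|_{\theta w_A}\le CC_1^j\sum_k(1+k)^{2m}e^{-(\theta'-\theta)\pi k/(2A)}\le CC_1^jA^{2m+1}.
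$$
The weight $w_A$ is increasing and concave with $w_A(0)=0$, so Lemma 6(a) applies. Also $\|r\|_{\theta w_A}\le\|r\|_{\theta w}$. By (7), the series $\sigma(u+b)=\sum_j\sigma^{(j)}(p+b)\,r^j/j!$ converges geometrically in the norm $\|\cdot\|_{\theta w_A}$ once $A_0$ is large. ∎

**Proposition 8 (A whole layer).** *For every $0<\theta<1$ and $1\le\ell<L$,*
$$
\frac1n\sum_j\|h^{(\ell)}_j\|^2_{\theta w_\ell}=O_P(1),\qquad\mathbb E\big[\|u^{(\ell+1)}_1\|_{\theta w_\ell}^2\,\big|\,\mathcal F_\ell\big]=O_P(1).
$$

*Proof.* The first bound, used with a larger $\theta$, implies the second. Indeed, the degree-$k$ component of $u_1^{(\ell+1)}$ has conditional mean square $s_{\ell+1}^2n^{-1}\sum_j\|(h^{(\ell)}_j)_k\|_2^2$. Sum over $k$ using Minkowski's inequality and (5).

We prove the first bound by induction. Write $w=w_\ell$ and $\gamma=\gamma_\ell$. Fix $\theta<\theta'<1$ and $\lambda>1$ with $\theta\lambda^2<1$. Outside an event of arbitrarily small probability,
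$$
\mathbb E\big[\|u\|^2_{\theta'w}\,\big|\,\mathcal F_{\ell-1}\big]\le M^2
$$
for some constant $M$. For $\ell=1$ this holds because $u$ is linear. For $\ell>1$ it follows from the second bound at layer $\ell-1$.

Choose $\delta$ with $\delta M<(\lambda-1)\gamma/2$, and take $A$ from Lemma 7. Then $A-A_0$ is a seminorm of $W$ with bounded mean. Whp its Lipschitz constant is at most $(1+\lambda)\gamma/2$. By (T2), whp all $n$ neurons have $A\le\lambda\gamma T_n$, and $A^{4m+2}e^{\theta A^2/(2\gamma^2)}$ has bounded conditional mean.

When $A\le\lambda\gamma T_n$, taking $T=\min\{A/\gamma,T_n\}$ in (4) gives $w\le A^2/(4\gamma^2)+\lambda w_A$. By Lemma 7,
$$
\|h\|^2_{\theta w/\lambda}\le CA^{4m+2}e^{\theta A^2/(2\gamma^2)}.
$$
Markov's inequality gives the first bound with $\theta/\lambda$ in place of $\theta$. This ratio can be made arbitrarily close to $1$. ∎

### B.2 Weighted rank reduction

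Let $\|f\|_X=\|f\|_p+\|\nabla f\|_p$ with $p=m+4$. By Sobolev embedding, $\|f\|_\infty\le C\|f\|_X$. For fixed functions $r_j$ and independent standard Gaussians $W_j$, pointwise Gaussian moments and Minkowski's inequality in $L^{p/2}$ give
$$
\mathbb E\Big\|\sum_jW_jr_j\Big\|_X^2\le C\sum_j\|r_j\|_X^2.\tag{8}
$$

**Proposition 9 (One pruning step).** *Fix $\eta,\alpha>0$. Let $\tilde h_1,\dots,\tilde h_n$ be $\mathcal F_\ell$-measurable functions with $\frac1n\sum_j\|h^{(\ell)}_j-\tilde h_j\|_X^2\le\varepsilon^{2+\alpha}$ whp. Put $k=\lceil(1+\eta)\gamma_\ell\kappa\rceil$ and $D=\dim\mathcal P_k$.*

*Then there are a set $\mathcal K$ with $|\mathcal K|\le D$ and functions $\tilde u_i\in\operatorname{span}\{\tilde h_j:j\in\mathcal K\}$ with the following property. Given $\mathcal F_\ell$, the error $u^{(\ell+1)}_i-\tilde u_i$ is one fixed linear map applied to the $i$-th row of $W^{(\ell+1)}$. For some $\alpha'>0$, whp*
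$$
\mathbb E\big[\|u^{(\ell+1)}_i-\tilde u_i\|_X^2\,\big|\,\mathcal F_\ell\big]\le\varepsilon^{2+\alpha'}.
$$

*Proof.* Write $h_j=h_j^{(\ell)}$, let $\Pi$ be the orthogonal projection onto $\mathcal P_k$, and put
$$
e_j=\|h_j-\Pi h_j\|_X+\|h_j-\tilde h_j\|_X+\varepsilon^2.
$$
By (5), $w_\ell(k)\ge(1+\eta)^{2/3}\Lambda$. Choose $\theta<\theta'<1$ with $\theta(1+\eta)^{2/3}>1$. We have $\|h_j-\Pi h_j\|_X\le Ce^{-\theta w_\ell(k)}\|h_j\|_{\theta'w_\ell}$. Proposition 8 therefore gives $\frac1n\sum_je_j^2\le\varepsilon^{2+2\alpha'}$ whp, for some $\alpha'>0$.

Among the vectors $\Pi h_j/e_j$, choose a basis of their span with maximum volume, indexed by $\mathcal K$. By Cramer's rule,
$$
\Pi h_j=\sum_{t\in\mathcal K}c_{jt}\,\Pi h_t,\qquad|c_{jt}|\le e_j/e_t .
$$
The residuals
$$
r_j=h_j-\sum_{t\in\mathcal K}c_{jt}\tilde h_t=(h_j-\Pi h_j)-\sum_{t\in\mathcal K}c_{jt}(\tilde h_t-\Pi h_t)
$$
are $\mathcal F_\ell$-measurable and satisfy $\|r_j\|_X\le(D+1)e_j$. Define
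$$
\tilde u_i=\frac{s_{\ell+1}}{\sqrt n}\sum_jW^{(\ell+1)}_{ij}(h_j-r_j).
$$
The claim follows from (8), since $D=\varepsilon^{-o(1)}$. ∎

### B.3 Varying the bias

For the lower bounds we work on the original domain. In the sphere case, let $Q=S^m$ and let $V_k$ consist of the mean-zero elements of $\mathcal P_k$. In the solid case, let $Q\subset\Omega$ be a cube, divided into $k^m$ equal subcubes. Let $V_k$ consist of the mean-zero functions that are constant on each subcube.

Write $\langle\nu,f\rangle=\int\nu f\,d\mu$, where $\mu$ is the uniform probability measure on $Q$. Since test functions have mean zero, $\sigma_0$ plays no role.

**Lemma 10 (Bias anti-concentration).** *Fix $\eta>0$. Let $\nu,v$ be bounded real functions on $Q$ with $\|\nu\|_\infty\le1$, and put $G(b)=\langle\nu,\tanh(v+b)\rangle$.*

*(a) For every $b_0$, we have $|G|\ge c|G(b_0)|^{1+\eta}$ on a subset of $[b_0,b_0+1]$ of measure at least $c$. Here $c$ depends only on $\eta$.*

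*(b) If $\|v\|_\infty\le M$, then $|G|\ge c|\langle\nu,v\rangle|^{1+\eta}$ on a subset of $[-B,B]$ of measure at least $c$. Here $B$ and $c$ depend only on $\eta$ and $M$.*

*Proof.* Let $H\not\equiv0$ be holomorphic and bounded by $1$ on the unit disk, and real on the real axis. Fix a small $r>0$, and let $\delta\in(0,1]$ be a median of $|H|$ on $[r/2,r]$. Choose $N\ge1$ with $r^N<\delta\le r^{N-1}$. The Taylor polynomial of degree $N-1$ is within $2\delta$ of $H$ on $[0,r]$. By (T1),
$$
|H(0)|\le3\delta\,16^{N-1}\le3\,\delta^{\,1-\log16/\log(1/r)}.
$$
So for a small $r=r(\eta)$,
$$
|H|\ge c|H(0)|^{1+\eta}\quad\text{on at least half of }[r/2,r].\tag{9}
$$

(a) Apply (9) to $H(s)=G(b_0+\pi s/4)$, using $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$.

(b) Let $\Gamma=\sup_{\mathbb R}|G|\le1$. For $|t|\le M\le S$,
$$
\int_{-S}^S\tanh(t+b)\,db=2t+O(e^{-2(S-M)}).
$$
Hence $|\langle\nu,v\rangle|\le S\Gamma+Ce^{-2(S-M)}$. If $\Gamma=0$, then $\langle\nu,v\rangle=0$ and we are done. Otherwise $S=M+\log(1/\Gamma)$ gives $\Gamma\ge c|\langle\nu,v\rangle|^{1+\eta}$.

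Choose $b_0$ with $|G(b_0)|\ge\Gamma/2$. If $|b_0|\le M+1$, use (a). If $b_0>M+1$, use the variable $z=e^{-2b}$, in which
$$
\tanh(v+b)=\frac{1-ze^{-2v}}{1+ze^{-2v}}.
$$
This is bounded by $3$ for $|z|\le e^{-2M}/2$. Apply (9) to $G/3$ with $z=e^{-2b_0}+se^{-2M}/4$. For $s\in[r/2,r]$, the point $z$ stays in the fixed interval $[re^{-2M}/8,\,e^{-2M}/2]$. So $b$ stays bounded, and measures in $s$ and $b$ are comparable. The case $b_0<-M-1$ is symmetric. We obtain (b) with exponent $(1+\eta)^2$, which suffices because $\eta$ is arbitrary. ∎

### B.4 Steep neurons detect every test function

**Lemma 11 (Steep neurons).** *Fix a hidden layer $j$, and let $k=\lfloor a\kappa\rfloor$. Here $0<a<g_j$ in the sphere case, and $a>0$ is a sufficiently small constant in the solid case. There is $\theta<1$ such that for every $\eta>0$, whp a neuron $h$ of layer $j$ satisfies*
$$
\mathbb P\Big(|\langle\nu,h\rangle|\ge e^{-(\pi/2+\eta)\xi}\ \Big|\ \mathcal F_{j-1}\Big)\ge e^{-\theta T_*^2/2}\qquad\text{for all }\nu\in V_k\text{ with }\|\nu\|_\infty=1.
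$$

*Proof.* Condition on $\mathcal F_{j-1}$ and write $\Phi=\Phi_j$. Whp the conclusions of Lemma 5 hold, for $r=4$, with deterministic $o(1)$ errors. We work on that event. All estimates below are uniform in $\nu$.

*Step 1: a kernel that detects $\nu$.* After changing sign, choose $x_0$ with $\nu(x_0)=1$. In the solid case, take $x_0$ to be the center of a subcube and put $x(z)=x_0+z$. In the sphere case, put $x(z)=(x_0+z)/|x_0+z|$ for $z\in x_0^\perp\cong\mathbb R^m$. Let $\nu^*(z)=\nu(x(z/k))$, with $\nu=0$ outside $Q$.

We claim that there is a fixed smooth even function $\chi$, supported in a ball $\{|t|\le r_0\}$, such that for large $k$,
$$
\Big|\int\nu^*(z)\,\psi(z)\,dz\Big|\ge\frac12,\qquad\text{where }\psi(z)=\int\chi(t)e^{it\cdot z}\,dt.\tag{10}
$$
In the sphere case, $r_0$ can be any number greater than $1$.

In the solid case, $\nu^*=1$ on a fixed cube centered at $0$. Take $\int\psi=1$, and rescale $\psi$ until the integral of $|\psi|$ outside that cube is at most $\frac14$.

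In the sphere case, take $\chi=(2\pi)^{-m}$ near the closed unit ball. By Bernstein's inequality, the functions $\nu^*$ are uniformly Lipschitz. If (10) failed along a sequence, we could pass to a locally uniform limit $\nu^\infty$ with $\nu^\infty(0)=1$. The chart $x(z)$ sends lines into great circles, and on a great circle $\nu$ is a trigonometric polynomial of degree at most $k$. Hence the restriction of $\nu^\infty$ to any line has spectrum in $[-1,1]$. The spectrum of $\nu^\infty$ therefore lies in every slab $|t\cdot e|\le1$ with $|e|=1$, and so in the closed unit ball. Thus $\int\nu^\infty\psi=\nu^\infty(0)=1$, which contradicts dominated convergence. We fix $r_0>1$ with $ar_0<g_j$.

*Step 2: shifting the weights.* Let $J$ be the differential of $\Phi(x(z))$ at $0$, and put
$$
U=J(J^\top J)^{-1},\qquad\phi(x)=U^\top(\Phi(x)-\Phi(x_0)),\qquad\varrho(x)=|\Phi(x)-\Phi(x_0)|.
$$
By Lemma 5, $\phi(x(z))=z+O(|z|^2)$ and $\varrho(x)\asymp|x-x_0|$.

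Let $\mathbb P_t$ be the law under which $W\sim N(\tau,I)$, where $\tau=(k/\xi)Ut$. Put $v=u-u(x_0)$. Under $\mathbb P_t$, the value $v(x)$ is Gaussian with mean $(k/\xi)\,t\cdot\phi(x)$ and variance $\varrho(x)^2$. Consider the wave packet
$$
f(s)=e^{i\xi s-\eta\xi s^2}=\mathbb E\,e^{i\zeta s},\qquad\zeta\sim N(\xi,2\eta\xi).
$$
By Fubini's theorem,
$$
k^m\int\chi(t)\,\mathbb E_t\langle\nu,f(v)\rangle\,dt=\mathbb E_\zeta\;k^m\int\nu(x)\,\psi\Big(\frac\zeta\xi\,k\phi(x)\Big)e^{-\zeta^2\varrho(x)^2/2}\,d\mu(x).\tag{11}
$$
The event $|\zeta/\xi-1|>\frac12$ contributes $O(k^me^{-c\xi})$, which is $o(1)$ by (6). So do the points outside a small fixed neighborhood of $x_0$.

Inside that neighborhood, substitute $x=x(z/k)$. The integrand is dominated by $C(1+|z|)^{-m-1}$. Moreover $k\phi\to z$, $\zeta/\xi\to1$ in probability, and $\xi\varrho=O(|z|/T_*)\to0$. So (11) equals $\operatorname{vol}(Q)^{-1}\int\nu^*\psi+o(1)$.

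By (10), some $t$ with $|t|\le r_0$ has $\mathbb E_t|\langle\nu,f(v)\rangle|\ge2ck^{-m}$. Since $|\langle\nu,f(v)\rangle|\le1$, the event
$$
E=\{|\langle\nu,f(v)\rangle|\ge ck^{-m}\}
$$
has $\mathbb P_t(E)\ge ck^{-m}$.

*Step 3: the cost of the shift.* Let $u_0=\tau\cdot\Phi(x_0)$, the mean of $u(x_0)$ under $\mathbb P_t$. In the sphere case, Lemma 5 gives $|\tau|\le(ar_0/g_j+o(1))T_*$ and $u_0=o(T_*)$. In the solid case, $|\tau|+|u_0|\le CaT_*$, with $C$ independent of $a$ and $\eta$. In both cases,
$$
|\tau|^2+u_0^2/\beta_j^2\le\theta_0T_*^2\tag{12}
$$
for a constant $\theta_0<1$.

Let $E'$ be the part of $E$ on which $|(W-\tau)\cdot\tau|\le CT_*\sqrt{\log k}$ and $|u(x_0)-u_0|\le C\sqrt{\log k}$. For large $C$, we have $\mathbb P_t(E')\ge\mathbb P_t(E)/2$. The density $d\mathbb P/d\mathbb P_t$ equals $\exp(-|\tau|^2/2-(W-\tau)\cdot\tau)$. By (6),
$$
\mathbb P(E')\ge\exp\big(-|\tau|^2/2-o(T_*^2)\big).\tag{13}
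$$

*Step 4: from the packet to tanh.* Integrate $f(z)\coth(z-s)$ around the strip $|\operatorname{Im}z|\le\pi/2$. For real $s$, the residue theorem gives
$$
f(s)=\frac1{2\pi i}\int_{\mathbb R}\big[f(b-\tfrac{i\pi}2)-f(b+\tfrac{i\pi}2)\big]\tanh(b-s)\,db .
$$
We have $|f(b\pm i\pi/2)|\le\exp\big((\pi/2+\eta\pi^2/4-\eta b^2)\xi\big)$. With $G(b)=\langle\nu,\tanh(v+b)\rangle$, it follows that
$$
|\langle\nu,f(v)\rangle|\le Ce^{(\pi/2+\eta\pi^2/4)\xi}\Big(\max_{[-B,B]}|G|+e^{-\eta B^2\xi}\Big).
$$
Choose a constant $B$ with $\eta B^2>\pi/2+3\eta$. Since $\pi^2/4<3$, on $E'$ we get $\max_{[-B,B]}|G|\ge e^{-(\pi/2+3\eta)\xi}$ for large $n$. By Lemma 10(a),
$$
|G|\ge c\,e^{-(1+\eta)(\pi/2+3\eta)\xi}
$$
on a subset of $[-B,B+1]$ of measure at least $c$.

Finally, $\langle\nu,h\rangle=G(b+u(x_0))$. Given $W\in E'$, the point $b+u(x_0)$ falls in that subset with probability at least $\exp(-u_0^2/(2\beta_j^2)-o(T_*^2))$. Combine this with (12) and (13), take any $\theta\in(\theta_0,1)$, and rescale $\eta$. ∎

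Define $\mathcal E_\ell(\nu)=\frac1n\sum_j\langle\nu,h^{(\ell)}_j\rangle^2$. Given $\mathcal F_\ell$, the variable $\langle\nu,u^{(\ell+1)}_i\rangle$ is centered Gaussian with variance $s_{\ell+1}^2\mathcal E_\ell(\nu)$.

**Proposition 12 (Energy lower bound).** *Let $k=\lfloor a\kappa\rfloor$, with $0<a<\gamma_\ell$ in the sphere case and $a>0$ sufficiently small in the solid case. For every $\eta>0$, whp*
$$
\mathcal E_\ell(\nu)\ge\varepsilon^{2+\eta}\|\nu\|_\infty^2\qquad\text{for all }\nu\in V_k .
$$

*Proof.* Normalize $\|\nu\|_\infty=1$. Choose $j\le\ell$ with $g_j=\gamma_\ell$ in the sphere case, and $j=1$ in the solid case. Apply (T3), conditionally on $\mathcal F_{j-1}$, to the projections of the neurons onto $V_k$. Lemma 11 supplies $p=e^{-\theta T_*^2/2}\ge n^{-\theta}$. By (6), whp
$$
\mathcal E_j(\nu)\ge\tfrac12\,e^{-T_*^2/2-(\pi+2\eta)\xi}=\varepsilon^{2+O(\eta)}\qquad\text{for all }\nu.
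$$
Since $\eta$ is arbitrary, the claim holds at layer $j$.

Suppose it holds at a layer $i$ with $j\le i<\ell$. Let $u$ be a pre-activation of layer $i+1$, and condition on $\mathcal F_i$. By Lemma 5, there is a constant $M$ such that whp, for every $\nu$, the event
$$
\|u\|_\infty\le M\quad\text{and}\quad|\langle\nu,u\rangle|\ge c\varepsilon^{1+\eta}
$$
has conditional probability at least $\frac12$. By Lemma 10(b), we then have $|\langle\nu,\sigma(u+b)\rangle|\ge c\varepsilon^{(1+\eta)^2}$ with conditional probability at least $c$. Another application of (T3) gives the claim at layer $i+1$. ∎

### B.5 Proof of Theorem 1

*Upper bound.* Apply Proposition 9 with $\tilde h_j=h_j^{(\ell)}$. By (T2) and a union bound, whp
$$
\max_i\|u_i^{(\ell+1)}-\tilde u_i\|_\infty\le C\sqrt{\log n}\;\varepsilon^{1+\alpha'/2}\le\varepsilon .
$$
The last step uses $\log\log n=o(\Lambda)$. So $N_\ell(\varepsilon)\le\dim\mathcal P_{\lceil(1+\eta)\gamma_\ell\kappa\rceil}$ whp, for every $\eta>0$.

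*Lower bound.* Apply Proposition 12 at accuracy $\varepsilon^{1-\eta}$. By (5), the resulting degree satisfies $k\ge a(1-\eta)^{3/2}\kappa-1$. Whp, $\mathcal E_\ell(\nu)\ge\varepsilon^{2-\eta}$ for all $\nu\in V_k$ with $\|\nu\|_\infty=1$. Hence $|\langle\nu,u_i^{(\ell+1)}\rangle|\ge2\varepsilon$ with conditional probability at least $\frac12$. By (T3), whp every such $\nu$ satisfies this inequality for some $i$.

A subspace of dimension less than $\dim V_k$ is annihilated by some such $\nu$. The corresponding $u_i^{(\ell+1)}$ is then at uniform distance at least $2\varepsilon$ from the subspace. So $N_\ell^\circ(\varepsilon)\ge\dim V_k$. In the solid case, $\dim V_k=k^m-1$. In the sphere case, let $\eta\to0$ and $a\to\gamma_\ell$. ∎

## Appendix C: The cost of derivative matching

Let $Z$ be the matrix whose columns are the order-$k$ jets at $0$ of the neurons of layer $\ell$. Let $V$ be the outgoing weight matrix. Algorithm 1 of WWZ selects $\operatorname{rank}Z$ columns $Z_{\mathcal K}$, using only $Z$, and returns the weights $(VZ^\top)(Z_{\mathcal K}^+)^\top$. Since $VZ^\top$ is the jet of $y$, this is a jet rule.

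WWZ prove that the algorithm preserves this jet and multiplies the maximum row $\ell_1$ norm by at most $\operatorname{rank}Z$. Both facts are algebraic and do not use their radius assumption.

**Proof of Theorem 2(a).** A rule of lower order is also a rule of higher order, so take $k=\lfloor e^{c_0T_*}\rfloor$ for a small constant $c_0$. Fix $x_1\in\Omega\setminus\{0\}$ and a linear functional $\mathcal J$ of the order-$k$ jet at $0$. Put
$$
\Delta_0=\log(20(k+1)),\qquad B=\Delta_0+3.
$$
Fix a pre-activation $u$ with $\Delta=u(x_1)-u(0)\in[\Delta_0,\Delta_0+1]$, and write $t=u(0)+b$. The $j$-th derivative of tanh is a polynomial of degree $j+1$ in tanh. Hence
$$
h(x_1)-\mathcal Jh=\tanh(\Delta+t)-P(\tanh t)\tag{14}
$$
for a polynomial $P$ of degree at most $k+1$.

We claim that (14) exceeds $\frac14$ in absolute value on a subset of $[-B,B]$ of measure at least $e^{-2\Delta_0}$. Suppose not. Since tanh is $1$-Lipschitz, $|P|\le\frac54$ on $[-1,1]$ outside a set of measure at most $e^{-2\Delta_0}+4e^{-2B}\le2e^{-2\Delta_0}$. By (T1), $|P|\le2$ and $|P'|\le2(k+1)^2$ on $[-1,1]$. Choose $t_1\in[-\Delta-2,-\Delta-1]$ and $t_2\in[-\Delta+1,-\Delta+2]$ at which (14) is at most $\frac14$ in absolute value. Then
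$$
1<2\tanh1-\tfrac12\le P(\tanh t_2)-P(\tanh t_1)\le2(k+1)^2\cdot2e^{4-2\Delta_0}=\frac{e^4}{100}<1,
$$
a contradiction.

By Lemma 5, whp the conditional variance of $\Delta$ lies in $[c,C]$, and that of $u(0)$ is at most $C$. So with conditional probability at least $e^{-C\Delta_0^2}$, we have $\Delta\in[\Delta_0,\Delta_0+1]$ and $|u(0)|\le C\Delta_0$. Given this, $t$ falls in the set from the claim with probability at least $e^{-C\Delta_0^2}$. For small $c_0$ and every $\mathcal J$, we obtain
$$
\mathbb P\big(|h(x_1)-\mathcal Jh|\ge\tfrac14\ \big|\ \mathcal F_{\ell-1}\big)\ge e^{-T_*^2/4}\ge\max\{n^{-1/2},\varepsilon^{1/3}\}.
$$
Apply (T3) in dimension $\binom{m+k}m+1=n^{o(1)}$. Whp,
$$
\min_{\mathcal J}\ \frac1n\sum_j\big(h^{(\ell)}_j(x_1)-\mathcal Jh^{(\ell)}_j\big)^2\ge\frac{\varepsilon^{1/3}}{32}.\tag{15}
$$
Given $\mathcal F_\ell$ and the jet of $y$, the value $y_1(x_1)$ is Gaussian. Its variance is $s_{\ell+1}^2$ times the left side of (15). On the event (15), a jet rule therefore predicts it within $\varepsilon$ with probability $O(\varepsilon^{5/6})$. Since $k=\varepsilon^{-o(1)}$, a union bound covers all orders up to $k$. ∎

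**Proof of Theorem 2(b).** Use the pullback of Section B.1. By Proposition 8, whp $\|h^{(\ell)}_j\|_{w_\ell/2}\le n$ for all $j$. By (5), $w_\ell(k)/2\ge ak$ with $a=\pi/(4\gamma_\ell T_n)$.

For a unit vector $e\in\mathbb R^m$, the path $t\mapsto Re\sin t$ is the image of a great circle. Along it, every neuron extends holomorphically to $|\operatorname{Im}t|<a$, with bound $Cn$. Whp every row of $V$ has $\ell_1$ norm at most $n$. So $(y_i-\tilde y_i)(Re\sin t)$ is bounded by $Cn^3$ on this strip, and it vanishes to order at least $k+1$ at $t=0$.

The map $t\mapsto\tanh(\pi t/(4a))$ sends the strip conformally onto the unit disk. By the Schwarz lemma and the inequality $\tanh x\le1-e^{-2x}$, for $0\le t\le\pi/2$,
$$
|(y_i-\tilde y_i)(Re\sin t)|\le Cn^3\Big(\tanh\frac{\pi^2}{8a}\Big)^{k+1}\le Cn^3\exp\big(-k\,e^{-\pi\gamma_\ell T_n}\big).
$$
This is at most $\varepsilon$ when $k\ge\Lambda e^{C\sqrt{\log n}}$ with $C$ large. ∎

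**Proof of Theorem 2(c).** Condition on $\mathcal F_{\ell-1}$. By Lemma 5, whp $\Phi_\ell$ is an immersion at $0$. Polynomials in $\Phi_\ell$ then realize every jet at $0$.

Suppose $\mathcal J\sigma(W\cdot\Phi_\ell+b)=0$ for all $(W,b)$. Differentiate in $W$ at $W=0$. Since no derivative of $\sigma$ vanishes identically, $\mathcal J$ annihilates all monomials in $\Phi_\ell$, so $\mathcal J=0$. By analyticity in $(W,b)$, the jet of a neuron lies in any given proper subspace with probability zero. Hence $\operatorname{rank}Z=\min\{n,\binom{m+k}m\}$ almost surely, for all $k$. ∎

## Appendix D: Multi-layer composition

**Proof of Theorem 3(a).** Start with $\tilde h^{(1)}=h^{(1)}$. Given $\tilde h^{(\ell)}$, apply Proposition 9 and put $\tilde h^{(\ell+1)}_i=\sigma(\tilde u_i+b_i^{(\ell+1)})$. These neurons read only the retained neurons of layer $\ell$.

Since $\sigma'$ and $\sigma''$ are bounded,
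$$
\|\sigma(u+b)-\sigma(\tilde u+b)\|_X\le C(1+\|\nabla u\|_\infty)\,\|u-\tilde u\|_X.
$$
By Cauchy–Schwarz, (T2) and Propositions 8 and 9, the right side has conditional mean square $O_P(1)\,\varepsilon^{2+\alpha'}$. Markov's inequality then gives the hypothesis of Proposition 9 at layer $\ell+1$, with $\alpha=\alpha'/2$.

After $L-1$ steps, set $\widetilde F=\tilde u_1$. Markov's inequality and Sobolev embedding give $\|F-\widetilde F\|_\infty\le\varepsilon$ whp. The widths are as stated after rescaling $\eta$. ∎

**Proof of Proposition 4.** Write $\|\cdot\|_{[a]}$ for the norm with weight $w(k)=ak$. We show by induction that for each layer there are constants $a,M>0$ with $\frac1n\sum_j\|h_j^{(\ell)}\|_{[a]}^2\le M$ whp.

Suppose this holds for the previous layer, or that $\ell=1$ and $a=1$. As in Proposition 8, $A=\|u\|_{[a/2]}$ has bounded conditional second moment whp. On a great circle, for $|\operatorname{Im}t|\le y\le a/4$, we have $|u|\le CA$ and $|\operatorname{Im}u|\le CyA$. Integrating the Gaussian density along a vertical segment gives
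$$
|\mathrm{GELU}(z)|\le|z|(1+|z|)\,e^{(\operatorname{Im}z)^2/2}.
$$
By Lemma 6(b), $\|h\|_{[y/2]}\le C_y(1+A+|b|)^2e^{Cy^2A^2}$, with $C$ independent of $y$. For a small fixed $y$, (T2) bounds the conditional fourth moment of this quantity. Chebyshev's inequality completes the induction.

Proposition 9 now holds with $k=\lceil C\Lambda\rceil$, by the same proof. The proof of Theorem 3(a) also applies, because the first two derivatives of GELU are bounded. ∎

## Appendix E: The information-theoretic bound

**Proof of Theorem 3(b).** By (5), $\int_0^\Lambda\kappa(s)^m\,ds\asymp\Lambda\kappa^m$. Write $w=w_{L-1}$ and $\gamma=\gamma_{L-1}$.

*Upper bound.* Fix $0<\theta<1$. By Proposition 8, whp $\|F\|_{\theta w}\le\Lambda$. Keep the harmonics of degree $k$ with $\theta^2w(k)\le\Lambda$, and let $D=O(\kappa^m)$ be their number. The discarded part has sup norm at most $C\Lambda e^{-\Lambda/\theta}\le\varepsilon/2$.

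Round the coefficients in an orthonormal basis to multiples of $\varepsilon/(2D)$. The squares of the basis functions sum to $D$ at every point, so rounding adds an error of at most $\varepsilon/2$. A rounded coefficient of degree $k$ takes at most $CD\Lambda e^{\Lambda-\theta^2w(k)}$ values. If $k_r$ is the degree of the $r$-th basis function, then
$$
\mathcal H(\varepsilon)\le\sum_{r\le D}\big(\Lambda-\theta^2w(k_r)\big)+O(D\log\Lambda).
$$
The sum equals $\int_0^\Lambda\#\{r:\theta^2w(k_r)\le s\}\,ds$. By (5), the condition $\theta^2w(k_r)\le s$ implies $k_r\le\theta^{-3}\gamma\kappa(s)$. Letting $\theta\to1$ gives the upper bound in the sphere case. In the solid case, restrict the approximants to one hemisphere.

*Lower bound.* Consider the sphere case first. Fix $a<\gamma$, $\eta>0$ and an integer $I$. For $1\le i\le I$, put
$$
\Lambda_i=i\Lambda/I,\qquad V^i=V_{\lfloor a\kappa(\Lambda_i)\rfloor},\qquad d_i=\dim V^i,
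$$
and put $d_0=0$. Whp, Proposition 12 holds at all $I$ accuracies $e^{-\Lambda_i}$. Condition on such an outcome of $\mathcal F_{L-1}$.

Choose orthonormal functions $\nu_1,\dots,\nu_{d_I}$ such that the first $d_i$ span $V^i$. Given the earlier coefficients, $\langle\nu_r,F\rangle$ is Gaussian with variance
$$
s_L^2\,\min\big\{\mathcal E_{L-1}(\nu):\ \nu\in\nu_r+\operatorname{span}(\nu_1,\dots,\nu_{r-1})\big\}.
$$
Every such $\nu$ has $\|\nu\|_\infty\ge\|\nu\|_2\ge1$. So for $r\le d_i$, the standard deviation is at least $ce^{-(1+\eta)\Lambda_i}$.

For a fixed function $g$, the event $\|F-g\|_\infty\le\varepsilon$ confines each coefficient to an interval of length $2\varepsilon$. The logarithm of its conditional probability is therefore at most
$$
-\sum_{i\le I}(d_i-d_{i-1})(\Lambda-\Lambda_i)+(\eta\Lambda+C)d_I=-\frac\Lambda I\sum_{i<I}d_i+(\eta\Lambda+C)d_I .
$$
A union bound over $\mathcal C$ gives
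$$
\mathcal H(\varepsilon)\ge\frac\Lambda I\sum_{i<I}d_i-(\eta\Lambda+C)d_I-O(1).
$$
The first term is a Riemann sum of a monotone function. Let $n\to\infty$, and then let $\eta\to0$, $a\to\gamma$ and $I\to\infty$.

In the solid case, run the same argument with the single space $V_{\lfloor a\kappa(\Lambda/2)\rfloor}$ and $\eta=\frac12$. Each of its $\Theta(\kappa^m)$ coefficients contributes at least $\Lambda/4-C$, so $\mathcal H(\varepsilon)\ge c\Lambda\kappa^m$. ∎
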